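# A Short Convergence Proof for Advice-Guided Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AdvisoRL (Neider et al. 2021) learns a reward machine and a policy from experience and from possibly incorrect advice, given as DFAs. Its main theorem states that episodes of a certain polynomial length suffice for almost sure convergence to an optimal policy. We give a short proof of this theorem, with a slightly smaller length bound. The setting is that of the original theorem: hypotheses are minimal, compatibility with advice is restricted to label sequences that the environment can produce, and q-learning runs under the usual exploration and step-size conditions. The proof treats advice as an upper bound on rewards, examines a single hypothesis, and cites only classical facts about q-learning. We also consider enforcing compatibility on all label sequences. The original bound then remains valid for one advice DFA, but it can fail for several.

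## 1 Introduction

In many reinforcement learning (RL) tasks, the reward depends on the agent's whole history. A *reward machine* (Icarte et al. 2018) summarizes this history in finitely many states, which makes q-learning applicable. If the machine is unknown, it can be inferred from the episodes on which the current guess fails (Xu et al. 2020).

The AdvisoRL algorithm of Neider et al. (2021) supports this inference with *advice*: deterministic finite automata (DFAs) that say where positive rewards may occur. Consider a decision process $\mathcal M$, a true reward machine $\mathsf A$, and advice DFAs with at most $n_{\max}$ states each. Theorem 2 of that paper states that AdvisoRL almost surely converges to an optimal policy if the episode length is at least

$$m=\max\{\,2|\mathcal M|(|\mathsf A|+1)\,n_{\max},\ \ |\mathcal M|(|\mathsf A|+1)^2\,\}.$$

For this result, its authors restrict compatibility with advice to *admissible* label sequences, namely those that $\mathcal M$ can produce.

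We prove this theorem for any finite set of correct or incorrect advice DFAs, with $m$ replaced by

$$m_0=|\mathcal M|\,|\mathsf A|\,\max\{|\mathsf A|,n_{\max}\}\le m.$$

Section 4 spells out the conventions that the statement needs: minimal hypotheses from the start, persistent exploration, and the usual step sizes.

Two observations make the proof short. First, there are only finitely many possible episodes. Hence the algorithm reaches a hypothesis $\mathsf H$ that predicts all of them, whatever happens to the advice and to earlier hypotheses. Second, an advice DFA $\mathfrak D$ is an upper bound on rewards. On short admissible sequences we therefore have

$$\mathsf A=\mathsf H\le\mathfrak D$$

for each remaining $\mathfrak D$. One pigeonhole lemma extends $\mathsf A\le\mathfrak D$ to all admissible sequences. Minimality then gives $|\mathsf H|\le|\mathsf A|$, and the same lemma extends $\mathsf A=\mathsf H$.

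The SAT encoding of Neider et al. enforces compatibility on *all* label sequences, which is a stronger requirement. Section 5, which is not needed for the main proof, treats this variant. The bound $m$ still suffices for one advice DFA, but we give a counterexample with several DFAs, as well as a larger bound that always suffices.

**Related work** The overall plan is due to Xu et al. (2020), who treat the case without advice with an exponential episode length. It consists of exploring all short trajectories, using minimality to identify the machine, and finishing with q-learning. The proceedings version of Neider et al. (2021) states its key lemma without proof.

The closest written proof that we know is by Alsadat et al. (2024), for a variant of AdvisoRL with the same bound $m$. It follows the sequence of hypotheses. It shows that the advice is eventually compatible with the true machine, bounds the size of the later hypotheses, and shows that they are pairwise distinct. We prove stabilization first, by counting episodes. As a result, we never compare or count hypotheses, and we need no argument that exploration exposes wrong advice.

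Our pigeonhole lemma is the standard removal of cycles in a product. Shehab, Aspeel, and Ozay (2025) use this technique for reward machines, and Corazza et al. (2026) give exactly our bound for a disagreement between two reward machines. We state it for inequalities so that it also covers advice. Christoffersen et al. (2023) have a brief convergence proof for a related algorithm, but they assume that the automaton learner succeeds. The final reduction to q-learning on a product follows Icarte et al. (2018); see also Krug and Neider (2026).

## 2 Preliminaries

This section fixes notation and states the classical result that we use.

**Decision Processes** The environment has Markovian dynamics and history-dependent rewards.

**Definition 1.** A *labeled Markov decision process* (MDP) $\mathcal M$ has finite sets $S$ of states, $\mathit{Act}$ of actions and $\Sigma=2^{\mathcal P}$ of labels. It also has an initial state $s_I$, transition probabilities $p(s,a,s')$, a labeling $L(s,a,s')\in\Sigma$, a discount factor $\gamma\in[0,1)$, and a reward function on histories. We write $|\mathcal M|=|S|$.

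A trajectory $s_0a_1s_1\dots a_ks_k$ of length $k$ is *admissible* if $s_0=s_I$ and each of its transitions has positive probability. Its label sequence, with $i$-th letter $L(s_{i-1},a_i,s_i)$, is then also called admissible. We delete all states that lie on no admissible trajectory, which only lowers $|\mathcal M|$. A policy is *optimal* if it maximizes the expected discounted reward $\mathbb E\sum_{i\ge1}\gamma^{i-1}r_i$ among all history-dependent policies.

**Reward machines** The rewards are computed from the labels with finite memory.

**Definition 2.** A *reward machine* $\mathsf B$ has a finite state set $V$, an initial state, a transition function $\delta\colon V\times\Sigma\to V$, and an output function $\sigma\colon V\times\Sigma\to\mathbb R$. We write $|\mathsf B|=|V|$. For a nonempty label sequence $\lambda$, we write $\mathsf B(\lambda)$ for the sequence of outputs on $\lambda$ and $\mathsf B[\lambda]$ for the last of them.

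Throughout, $\mathsf A$ is the *true* machine: an admissible trajectory with label sequence $\lambda$ earns the rewards $\mathsf A(\lambda)$. The pair $(\lambda,\mathsf A(\lambda))$ is its *trace*.

**Q-learning** Consider a finite MDP with Markovian rewards, discount factor $\gamma<1$ and optimal q-function $q^*$. Start from any table $q$. In each step, choose some state-action pairs $(x,a)$ and a step size $\alpha\in[0,1]$ for each, depending on the past, and set

$$q(x,a)\leftarrow(1-\alpha)\,q(x,a)+\alpha\bigl(r+\gamma\max_{a'}q(x',a')\bigr).\tag{1}$$

Here $(r,x')$, conditioned on the past, is distributed as the reward and successor of action $a$ in state $x$. Samples for different pairs need not be independent.

**Fact 1** (Watkins and Dayan 1992; in this form, Tsitsiklis 1994). *Suppose that, almost surely, the step sizes of each pair have an infinite sum and a sum of squares bounded by a constant. Then $q\to q^*$ almost surely.*

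Every policy that is greedy for $q^*$ is optimal (Puterman 1994, Chapter 6). Since the table is finite, $q\to q^*$ implies that eventually every action that is greedy for $q$ is also greedy for $q^*$.

## 3 Advice

An *advice DFA* $\mathfrak D$ is a DFA over $\Sigma$, and $|\mathfrak D|$ is its number of states. It claims that only accepted sequences end with a positive reward.

**Definition 3.** A reward machine $\mathsf B$ is *compatible* with $\mathfrak D$ if $\mathfrak D$ accepts every nonempty admissible $\lambda$ with $\mathsf B[\lambda]>0$.

We regard $\mathfrak D$ itself as a machine, with the same states and transitions. It outputs $\infty$ on transitions into accepting states and $0$ on all others. For machines $\mathsf B,\mathsf C$ of either kind, we write

- $\mathsf B\le\mathsf C$ if $\mathsf B[\lambda]\le\mathsf C[\lambda]$ for all nonempty admissible $\lambda$;
- $\mathsf B\le_N\mathsf C$ if this holds for all such $\lambda$ of length at most $N$.

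When the inequality holds in both directions, we write $\mathsf B\equiv\mathsf C$ and $\mathsf B\equiv_N\mathsf C$, respectively. Thus **$\mathsf B$ is compatible with $\mathfrak D$ exactly when $\mathsf B\le\mathfrak D$**, and one lemma covers both compatibility and equivalence.

**Lemma 1.** *If $\mathsf B\le_N\mathsf C$ and $N\ge|\mathcal M||\mathsf B||\mathsf C|$, then $\mathsf B\le\mathsf C$.*

*Proof.* Otherwise, take a shortest admissible trajectory $s_0a_1\dots a_ks_k$ whose label sequence $\lambda$ satisfies $\mathsf B[\lambda]>\mathsf C[\lambda]$. Then $k>N$. Let $u_i$ and $v_i$ be the states of $\mathsf B$ and $\mathsf C$ after $i$ steps. By the pigeonhole principle, $(s_i,u_i,v_i)=(s_j,u_j,v_j)$ for some $0\le i<j<k$. Deleting steps $i+1,\dots,j$ leaves a shorter admissible trajectory. It ends with the same transition, taken from the same machine states, so both last outputs are unchanged. This is a contradiction. ∎

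## 4 Reinforcement Learning with Advice

Algorithm 1 restates AdvisoRL. It keeps a sample $X$ of traces, a set $D$ of advice DFAs, a hypothesis $\mathsf H$, and a table $q$. Let $n_{\max}$ be the largest size of a DFA in the input, or $0$ if there is none.

**Algorithm 1: AdvisoRL (Neider et al. 2021)**

```
Input: a finite set D of advice DFAs, an episode length N
1  X ← ∅;  H ← Infer(X, D);  initialize q
2  repeat forever
3      run a QRM episode of length N with H and q; let (λ, ρ) be its trace
4      if H(λ) ≠ ρ, add (λ, ρ) to X
5      delete from D each DFA that rejects a prefix of λ
           ending with a positive reward
6      if X or D has changed:  H ← Infer(X, D);  reset or transfer q
```

A QRM episode (Icarte et al. 2018) starts in $s_I$ and tracks the state of $\mathsf H$. We use the following standard conventions.

- *Exploration.* In every step, each action has probability at least some fixed $\eta>0$, as under $\varepsilon$-greedy exploration.
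- *Updates.* After a transition $(s,a,s')$ with label $l$, update (1) is applied simultaneously for all states $v$ of $\mathsf H$, with $x=(s,v)$, $x'=(s',\delta(v,l))$ and $r=\sigma(v,l)$. For the current state of $\mathsf H$, the observed reward may be used instead.
- *Step sizes.* The $n$-th execution of $a$ in $s$ uses step size $\alpha_n\in[0,1]$, where $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

Let $p_{\min}$ be the least positive transition probability and put $\kappa=(\eta\,p_{\min})^N>0$. The first convention gives:

> (E) Whatever the past, an episode begins with any given admissible trajectory of length at most $N$ with probability at least $\kappa$.

### Inferring Reward Machines with Advice

Call a reward machine a *candidate* if it reproduces every trace in $X$ and is compatible with every DFA in $D$. The routine Infer returns any candidate with the fewest states. How it finds one does not matter here. A candidate always exists: take the prefix tree of $X$ and output $0$ everywhere outside it. Line 5 ensures that this machine is compatible with $D$.

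We take the first hypothesis to be minimal like all later ones; the one-state machine with output $0$ will do. The original pseudocode leaves its size open. Some such convention is necessary, because a large initial machine that errs only after step $N$ would never be replaced.

Let $X_i,D_i,\mathsf H_i$ be the values after $i\ge0$ episodes, and define

$$T=\min\{\,i:\mathsf H_i\equiv_N\mathsf A\,\}.$$

**Lemma 2.** *Almost surely $T$ is finite, and $X$, $D$ and $\mathsf H$ never change after episode $T$.*

*Proof.* The sample never has more than $|\Sigma|^N$ elements. If $T>i$, then $\mathsf H_i$ errs on some admissible trajectory of length at most $N$. By (E), the next trace is a counterexample with conditional probability at least $\kappa$. Such a trace is new, because $\mathsf H_i$ reproduces $X_i$. Hence

$$\kappa\,\Pr(T>i)\le\mathbb E|X_{i+1}|-\mathbb E|X_i|.$$

Summing over $i$ gives $\kappa\,\mathbb E T\le|\Sigma|^N$, so $T$ is almost surely finite. The machine $\mathsf H_T$ reproduces every possible episode and is compatible with $D_T$. Therefore Lines 4 to 6 have no further effect. ∎

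**Lemma 3.** *If $N\ge m_0$, then $\mathsf H_T\equiv\mathsf A$.*

*Proof.* Every $\mathfrak D\in D_T$ satisfies $\mathsf A\equiv_N\mathsf H_T\le\mathfrak D$, and so $\mathsf A\le_N\mathfrak D$. Since $N\ge|\mathcal M||\mathsf A||\mathfrak D|$, Lemma 1 gives $\mathsf A\le\mathfrak D$. As $\mathsf A$ also reproduces $X_T$, it is a candidate, and minimality gives $|\mathsf H_T|\le|\mathsf A|$. Thus $N\ge|\mathcal M||\mathsf A||\mathsf H_T|$. Lemma 1, applied in both directions, turns $\mathsf H_T\equiv_N\mathsf A$ into $\mathsf H_T\equiv\mathsf A$. ∎

### Convergence to an Optimal Policy

After episode $T$, the algorithm is ordinary q-learning. Since $m_0\le m$, the next theorem contains Lemma 1 and Theorem 2 of Neider et al. (2021).

**Theorem 1.** *Let $\mathcal M$ be a labeled MDP with true reward machine $\mathsf A$, and let $D$ be any finite set of advice DFAs. Run AdvisoRL, with compatibility as in Definition 3 and the conventions above, on episodes of length*

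$$N\ge m_0=|\mathcal M|\,|\mathsf A|\,\max\{|\mathsf A|,n_{\max}\}.$$

*Then, almost surely, the hypothesis is eventually a fixed machine $\mathsf H\equiv\mathsf A$, the table $q$ converges, and from some point on every greedy policy is optimal.*

*Proof.* By Lemma 2, $T$ is almost surely finite. The event $T=i$ depends only on the first $i$ episodes, so we may condition on the run up to episode $T$ and treat $\mathsf H=\mathsf H_T$ as fixed. Let $\mathcal M\times\mathsf H$ be the MDP in which action $a$ leads from $(s,v)$ to $(s',\delta(v,l))$ with probability $p(s,a,s')$ and reward $\sigma(v,l)$, where $l=L(s,a,s')$. All later observed rewards agree with $\mathsf H$, so all later updates are instances of (1) for this MDP. Every pair $(s,a)$ occurs on an admissible trajectory of length at most $|\mathcal M|\le N$. By (E), any $k$ given consecutive episodes all miss it with probability at most $(1-\kappa)^k$. Hence it is almost surely executed infinitely often. Each execution updates $((s,v),a)$ for every $v$. By Fact 1, $q$ converges almost surely to the optimal q-function of $\mathcal M\times\mathsf H$, and the greedy policies are eventually optimal for $\mathcal M\times\mathsf H$.

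The state of $\mathsf H$ is a function of the history, so $\mathcal M$ and $\mathcal M\times\mathsf H$, started in their initial states, have the same history-dependent policies. By Lemma 3, they pay the same rewards on every admissible trajectory. They therefore have the same optimal policies. ∎

## 5 Case Studies

The proof of the main theorem is complete. We now examine the restriction to admissible sequences in Definition 3. Call $\mathsf B$ *strongly compatible* with $\mathfrak D$ if $\mathsf B[\lambda]\le\mathfrak D[\lambda]$ for all nonempty $\lambda$, admissible or not. In the *strong variant* of AdvisoRL, candidates must be strongly compatible with $D$, as in the SAT encoding of Neider et al. All other conventions are unchanged.

The prefix tree is still a candidate, and strong compatibility implies compatibility. Hence three parts of Section 4 carry over verbatim:

- Lemma 2 holds for every $N$.
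- If $N\ge|\mathcal M||\mathsf A|\,n_{\max}$, then $\mathsf A\le\mathfrak D$ for all $\mathfrak D\in D_T$.
- If $N\ge|\mathcal M|$, then $q$ converges almost surely to the optimal q-function of $\mathcal M\times\mathsf H_T$.

The one difference is that $\mathsf A$ need not be a candidate.

### Case Study I: Sufficient Episode Lengths

**Theorem 2.** *The conclusion of Theorem 1 holds for the strong variant with advice $\mathfrak D_1,\dots,\mathfrak D_\ell$ in each of the following cases.*

1. *$N\ge m_0$, and $\mathsf A$ is strongly compatible with every $\mathfrak D_i$ with which it is compatible. The latter is automatic if all label sequences are admissible.*
2. *$N\ge|\mathcal M||\mathsf A|\bigl(1+\prod_i|\mathfrak D_i|\bigr)$. For $\ell\le1$, this follows from $N\ge m$.*

*Proof.* It suffices to show $\mathsf H_T\equiv\mathsf A$. In both cases $\mathsf A\le\mathfrak D$ for all $\mathfrak D\in D_T$. In Case 1, $\mathsf A$ is therefore a candidate, and the proof of Lemma 3 applies.

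In Case 2, run $\mathsf A$ and the DFAs of $D_T$ in parallel, and output the minimum of their outputs. This reward machine is strongly compatible with $D_T$ and agrees with $\mathsf A$ on admissible sequences. It is thus a candidate, so $|\mathsf H_T|\le|\mathsf A|\prod_i|\mathfrak D_i|$. Consequently $N\ge|\mathcal M||\mathsf A|+|\mathcal M||\mathsf H_T|$.

We now use the classical bound of Moore (1956): if two Mealy machines with $n_1$ and $n_2$ states agree on all inputs of length at most $n_1+n_2$, then they agree on all inputs. For $\mathsf B\in\{\mathsf A,\mathsf H_T\}$, build a Mealy machine over the alphabet $\mathit{Act}\times S$ whose states pair a state of $\mathcal M$ with a state of $\mathsf B$. It starts in the pair of initial states and handles input $(a,s')$ in state $(s,v)$ as follows.

- If $p(s,a,s')>0$, it moves to $(s',\delta(v,l))$ and outputs $\sigma(v,l)$, where $l=L(s,a,s')$.
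- Otherwise, it skips the letter: it stays in $(s,v)$ and outputs $0$.

The two machines skip the same letters, and the remaining letters spell an admissible trajectory. Since $\mathsf H_T\equiv_N\mathsf A$, they agree on inputs of length at most $N$, and hence on all inputs. Thus $\mathsf H_T\equiv\mathsf A$. ∎

### Case Study II: A Counterexample with Several DFAs

**Theorem 3.** *There is an instance with fifteen advice DFAs on which the strong variant with $N=m$ never infers a machine $\mathsf H\equiv\mathsf A$. For a permitted choice among the minimal candidates, its greedy policies are almost surely suboptimal from some point on.*

*Proof.* Let $k_1=2\cdot3\cdot5\cdot7\cdot11=2310$ and $k_2=13\cdot17\cdot19=4199$. Let $E$ be the set of positive integers divisible by $k_1$ or by $k_2$.

*The environment.* The states are $s_I$, a decision state $d$, a sink, and two cycles $\mathbb Z_{k_1}$ and $\mathbb Z_{k_2}$. From $s_I$ the process moves to position $1$ of either cycle, with probability $1/2$ each. It then advances one position per step, except that from position $-1$ it enters $d$ instead with probability $1/2$. Thus $d$ can be entered exactly at the times in $E$.

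There are two actions, which differ only in $d$. There, one emits label $\mathtt b$, the other emits label $\mathtt c$, and both lead to the sink. All other transitions emit $\mathtt a$. The true machine has one state and pays $2$ on $\mathtt b$, $1$ on $\mathtt c$, and $0$ otherwise. Let $\gamma=1/2$.

*The advice.* For primes $i\mid k_1$ and $j\mid k_2$, let $\mathfrak D_{ij}$ reject exactly the sequences $\mathtt a^t\mathtt b$ with $i\nmid t$ and $j\nmid t$. It consists of a counter modulo $ij$ and two further states. Since $k_1$ and $k_2$ are squarefree, the sequences rejected by at least one of these DFAs are exactly the $\mathtt a^t\mathtt b$ with $t\ge1$ and $t\notin E$. None of them is admissible, so no advice is ever deleted. We have $|\mathcal M|=6512$ and $n_{\max}=211$, and so

$$N=m=4\cdot6512\cdot211=5{,}496{,}128,\qquad k_1k_2=9{,}699{,}690.$$

*Every hypothesis is wrong.* Consider the machine that counts leading $\mathtt a$'s from $0$ to $N-1$ and otherwise enters a dead state. Let it pay as $\mathsf A$ does, except that it pays $0$ on $\mathtt b$ unless it holds a count in $E$. This machine is always a candidate. Hence every hypothesis $\mathsf H$ has $|\mathsf H|\le N+1<k_1k_2$.

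The state of $\mathsf H$ after $\mathtt a^t$ is therefore eventually periodic in $t$, with a period $h$ satisfying $1\le h<k_1k_2$. One of $k_1,k_2$ does not divide $h$. Say it is $k_1$; the other case is symmetric. By the Chinese remainder theorem, there are arbitrarily large $t$ with $k_1\mid t$ and $k_2\mid t+h-1$. For these, $t\in E$ and $t+h\notin E$. Fix such a $t$ in the periodic range. Then $\mathtt a^t\mathtt b$ is admissible, but

$$\mathsf H[\mathtt a^t\mathtt b]=\mathsf H[\mathtt a^{t+h}\mathtt b]\le0<2=\mathsf A[\mathtt a^t\mathtt b].$$

*The policy is wrong.* A candidate remains a candidate if all its outputs on $\mathtt a$ are set to $0$ and all its outputs on $\mathtt c$ are set to $1$. So Infer may always return a machine of this form. Take $t$ as above for $\mathsf H_T$, and consider the state of $\mathcal M\times\mathsf H_T$ reached by entering $d$ at time $t$. There, the optimal q-value of emitting $\mathtt c$ is $1$, and that of emitting $\mathtt b$ is at most $0$. Almost surely, the greedy policies eventually choose $\mathtt c$. This state is reached with positive probability, and $\mathtt b$ would truly earn $2$, so these policies are suboptimal. ∎

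## 6 Conclusion

With compatibility restricted to admissible sequences, the convergence of AdvisoRL follows from the finiteness of the set of episodes, one pigeonhole lemma, and the convergence of q-learning. If compatibility is enforced on all sequences, the original episode length suffices for one advice DFA but not for arbitrary sets of them. We leave open the best possible bound in that case.
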